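# Shortest Minor Ideal Criteria for Feedback Stabilizability over Commutative Real Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Mori proved that a causal plant with $m$ inputs and $n$ outputs over a commutative ring is stabilizable exactly when the ideal of its $\binom{m+n}{m}$ full-size minors is projective. We ask how short such a criterion can be. We allow several ideals, generated by arbitrary polynomials, with constant coefficients, in the entries of the numerator and denominator matrices. For criteria valid over all commutative real algebras, the least total number of generators is $m+n$ if $\min(m,n)=1$, is $2mn-2$ if $\min(m,n)=2$, and is $2mn+2$ otherwise. The lower bound already holds over one explicit ring of real polynomials in the delay operator. For criteria valid over all unique factorization domains containing the reals, the least number is $mn+1$. We also show that $2mn+3$ integer polynomials suffice for causal plants over all commutative rings at once.

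## Keywords

Linear systems, Feedback stabilization, Systems over rings, Reduced minors, Grassmannians

## 1. Introduction

The subject of this paper is the size of the stabilizability criteria in the coordinate-free approach, that is, in the factorization approach without coprime factorizations.

Anantharam [1] found a stabilizable plant that has no coprime factorization. Sule [17] gave criteria that need no such factorization. Over a unique factorization domain, one of them says that the reduced minors generate the ring. Lin [11] obtained the corresponding condition for multidimensional systems. Mori and Abe [13] extended Sule's elementary factors to commutative rings. Mori [12] then extended the reduced minors, by showing that stabilizability is equivalent to the projectivity of the full-size minor ideal. There are also criteria in terms of modules of higher rank [13, 16].

Mori's theorem reduces a multivariable problem to a question about one ideal, but that ideal is presented by $\binom{m+n}{m}$ elements. Our first objective is to find how many elements a criterion of this kind must have. Put

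$$
\sigma=\sigma(m,n)=
\begin{cases}
m+n & \text{if } \min(m,n)=1,\\
2mn-2 & \text{if } \min(m,n)=2,\\
2mn+2 & \text{if } \min(m,n)\ge 3.
\end{cases}
$$

We show that the closed-loop determinants of $\sigma$ fixed static gains suffice over all algebras over a given infinite field. We also show that fewer than $\sigma$ real polynomials, of any degrees, cannot suffice over the ring

$$
\mathcal A_0=\{a\in\mathbb R[z]\mid a'(\mathrm i)=0,\ a(\mathrm i)=a(2\mathrm i)\},\qquad \mathrm i^2=-1 .
$$

Our second objective is to see how the answer depends on the class of rings. Over unique factorization domains containing $\mathbb R$ it drops to $mn+1$. Over all commutative rings it is at most $2mn+3$. For $m=n=10$, the $184756$ minors can thus be replaced by $202$ elements over real algebras and by $101$ over those that are unique factorization domains, and neither number can be lowered.

The main step is to prove that every criterion valid over $\mathcal A_0$ contains a closed embedding of the Grassmannian. Several other ingredients are known.

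- The link between embeddings and secant varieties is classical, as is the dimension of the secant variety of a Grassmannian [6, 9, 18]. Görlach [7] studies the analogous link for injective maps and separating invariants.
- The $mn+1$ sums used in Section 7 come from determinantal ring theory [5, Chapter 5]. Bruns and Schwänzl [4] proved that this number is optimal for defining the zero set of the minors, which is a different requirement from detecting projectivity.
- Section 6 uses Poonen's sieve [15], which Nguyen [14] applied to embeddings over a fixed finite field. It also uses random cutting in the manner of Bruce and Erman [3]. Here one degree has to work for all primes simultaneously.

We know of no earlier lower bound for criteria of the present kind.

Section 2 fixes the notation and Section 3 recalls the results that we use. Section 4 defines the criteria. Section 5 determines their least size over real algebras. Sections 6 and 7 treat arbitrary commutative rings and unique factorization domains, respectively.

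## 2. Preliminaries

### 2.1. Notations

**Commutative Rings.** Rings are commutative with $1\neq0$. An ideal containing a nonzerodivisor is projective if and only if it is invertible, and if and only if it is finitely generated and locally principal [2, II.5.6, Theorem 4]. An ideal is invertible if and only if one of its positive powers is.

**Matrices.** Fix $m,n\ge1$ and put $d=mn$ and $r=\min(m,n)$. The $m\times m$ identity matrix is $E$, and $[N;D]$ is the matrix with $N$ placed above $D$. The letters $I,J$ denote $m$-element subsets of $\{1,\dots,m+n\}$. For an $(m+n)\times m$ matrix $T$, the minor with rows $I$ is $t_I$. The *full-size minor ideal* $\mathfrak t$ is generated by all $t_I$.

**Grassmannians.** Let $X$ be the Grassmannian of $m$-dimensional subspaces of $(m+n)$-space, with Plücker coordinates $x_I$. It is smooth and projective over $\mathbb Z$, and each chart $x_I\ne0$ is an affine $d$-space. We identify an $n\times m$ matrix $P$ over a field with the column space of $[P;E]$. A *form* is a homogeneous polynomial in the $x_I$. Substituting $t_I$ for $x_I$ turns a form into a polynomial in the entries of $T$.

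### 2.2. Feedback Stabilization Problem

We use the setting of [12]. The ring $\mathcal A$ of stable causal transfer functions comes with a prime ideal $\mathcal Z$ containing all zerodivisors. A *causal fraction* is a matrix $T=[N;D]$ with $N\in\mathcal A^{n\times m}$, $D\in\mathcal A^{m\times m}$ and $\det D\notin\mathcal Z$. It represents the causal plant $P=ND^{-1}$.

The plant is *stabilizable* if there is a matrix $C$ over the total ring of fractions such that $\det(E+CP)$ is a nonzerodivisor and the closed-loop transfer matrix

$$
\begin{bmatrix}E_n&P\\-C&E\end{bmatrix}^{-1}
$$

is over $\mathcal A$. Here $E_n$ is the $n\times n$ identity matrix.

For $\mathcal A_0$ we take $\mathcal Z=\{a\mid a(0)=0\}$, so that $z$ is the delay operator.

## 3. Previous Results

### 3.1. Stabilizability in terms of the Full-Size Minor Ideal

**Theorem 3.1** (Theorem 5.2 of [12]). *The plant of a causal fraction is stabilizable if and only if $\mathfrak t$ is projective.*

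### 3.2. Embeddings in terms of Secant Varieties

In this subsection the ground field is algebraically closed. Embed $X$ by all forms of degree $e\geq1$, and let $\Sigma_e$ be its secant variety. It is irreducible and has dimension at most $2d+1$. We use two standard facts; see [9] and [10, II.6, II.7].

**(G1)** The Picard group of $X$ is generated by $\mathcal O(1)$, and every section of $\mathcal O(e)$ is given by a form. Hence a nonconstant morphism $X\to\mathbb P^k$ is given by forms of a common degree $e\ge1$ without common zeros on $X$. Such a morphism is finite, so $k\ge d$.

**(G2)** Since $X$ is smooth, $\Sigma_e$ is the union of the secant and tangent lines. Its points are, up to scalars, the nonzero functionals

$$
f\mapsto af(x)+bf(y)\qquad\text{or}\qquad f\mapsto af(x)+b\,\partial f(x)
\tag{3.1}
$$

on forms of degree $e$. Here $x,y\in X$, and $\partial$ is a tangent vector in a chart at $x$. Forms $f_0,\dots,f_k$ of degree $e$ define a closed embedding if and only if no point of $\Sigma_e$ annihilates all of them. In that case $k\ge\dim\Sigma_e$.

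The next computation is classical (cf. [6, 18]). We include the short proof.

**Lemma 3.2.** *In every characteristic, $\dim\Sigma_1\le\sigma-1$. Over $\mathbb C$, $\dim\Sigma_e\ge\sigma-1$ for all $e\ge1$.*

*Proof.* The upper bound is clear for $r\ge3$. For $r=1$ it is the dimension of the ambient space. For $r=2$ we may assume $m=2$ by duality. Then $\Sigma_1$ lies in the union of the spaces $\mathbb P(\bigwedge^2W)$ with $\dim W=4$. This union has dimension at most $4(n-2)+5=\sigma-1$.

For the lower bound, differentiate the addition map on two copies of the cone over $X$. This shows that $\dim\Sigma_e+1$ is at least the rank of the map sending a form of degree $e$ to its 1-jets at any two chosen points.

Choose coordinate subspaces $I,I'$ with $|I\setminus I'|=r$. Multiplication by $(x_I+x_{I'})^{e-1}$ is invertible on their jets, so it suffices to treat $e=1$. The 1-jet of a linear form at $I$ records the coefficients of the $d+1$ coordinates $x_J$ with $|J\setminus I|\le1$. The two sets of coordinates obtained from $I$ and $I'$ are disjoint if $r\ge3$ and share four elements if $r=2$. If $r=1$, each consists of all $m+n$ coordinates. In each case the rank is $\sigma$. ∎

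## 4. Projectivity Tests

**Definition 4.1** (Tests). Let $K$ be a field or $\mathbb Z$. A *list* is a tuple $F=(f_0,\dots,f_k)$ of polynomials over $K$ in the entries of an $(m+n)\times m$ matrix. A *test* is a finite family of lists, and its *size* is the sum of their lengths.

A causal fraction $T$ over a $K$-algebra $\mathcal A$ *passes* the test if the ideal $\mathfrak f=(f_0(T),\dots,f_k(T))$ is projective for every list. The test is *valid over $\mathcal A$* if the causal fractions that pass are exactly those with stabilizable plants.

The polynomials need not be homogeneous, and they need not be functions of the minors. Theorem 3.1 is a test of size $\binom{m+n}{m}$.

**Note 4.2.** If $\mathfrak f$ is zero or contains a nonzerodivisor, its projectivity is equivalent to $\sum_j((f_j(T)):\mathfrak f)=\mathcal A$; see Theorem 6.2 of [12]. All ideals tested below are of this kind. Our bounds therefore apply equally to Mori's second criterion, the coprimeness of quotient ideals.

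**Lemma 4.3.** *If forms $f_0,\dots,f_k$ of degree $e$ over $K$ define a closed embedding $X_K\to\mathbb P^k_K$, then this list is valid over every $K$-algebra.*

*Proof.* By Serre's vanishing theorem, for large $l$ every section of $\mathcal O_X(el)$ is a homogeneous polynomial of degree $l$ in the $f_j$. Apply this to the monomials of degree $el$ in the $x_I$. The resulting identities hold for the minors of a matrix of indeterminates, hence for those of every $T$. Thus $\mathfrak t^{el}\subset\mathfrak f^{\,l}$.

Since $\mathfrak f\subset\mathfrak t^e$, we obtain $\mathfrak f^{\,l}=\mathfrak t^{el}$. So both ideals contain a power of the nonzerodivisor $\det D$, and one is invertible if and only if the other is. Now apply Theorem 3.1. ∎

## 5. Shortest Tests over Real Algebras

We begin with an example showing that it is not enough for a list to have the same zeros as the minors.

**Example 5.1.** Let $m=n=2$. The five polynomials

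$$
t_{12},\quad t_{13},\quad t_{14}+t_{23},\quad t_{24},\quad t_{34}
$$

have the same common zeros as the six minors. By Theorem 7.1 below, they form a valid test over unique factorization domains.

Over the ring $\mathbb R[z^2,z^3]$ discussed in [12], take $T=[z^3E;z^2E]$. The five values are $z^6,0,0,0,z^4$, and they generate the free ideal $(z^4)$. However, $\mathfrak t=z^4\mathbb R[z]$ is not invertible, because $z\mathfrak t\subset\mathfrak t$ although $z$ is not in the ring. Thus $T$ passes, but its plant is not stabilizable.

The first main result is the following.

**Theorem 5.2.**

(i) *Every test over $\mathbb R$ that is valid over $\mathcal A_0$ has size at least $\sigma$.*

(ii) *Let $K$ be an infinite field. There are matrices $C_0=O,C_1,\dots,C_{\sigma-1}$ in $K^{m\times n}$ such that the single list*

$$
\det(D+C_jN),\qquad 0\le j\le\sigma-1,
$$

*is valid over every $K$-algebra.*

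*In particular, the least size of a test valid over all real algebras is $\sigma$.*

Comparing $\sigma$ with $\binom{m+n}{m}$, we see that Mori's test is shortest over real algebras exactly when $r=1$ or $m,n\le3$.

The ideal in (ii) is itself the full-size minor ideal of a single-input plant with denominator $\det D$. This gives the following restatement.

**Corollary 5.3.** *With $K$ and $C_j$ as in Theorem 5.2(ii), a causal plant $P$ over a $K$-algebra is stabilizable if and only if the single-input plant with entries $\det(E+C_jP)$, $1\le j\le\sigma-1$, is stabilizable.*

The proof of Theorem 5.2 rests on two intermediate results. The first describes the projective ideals of $\mathcal A_0$. The second extracts a closed embedding from an arbitrary valid test.

### 5.1. Projective Ideals of $\mathcal A_0$

A *formal curve* in a complex variety is a point with values in $\mathbb C[[\tau]]$. A nonzero vector $a$ over $\mathbb C((\tau))$ defines a formal curve $[a]$ in projective space. We call an ordered pair $(u,v)$ of formal curves *tied* if

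$$
u'(0)=0\quad\text{and}\quad u(0)=v(0).
$$

**Lemma 5.4.** *The entries of a nonzero vector $a=(a_0,\dots,a_k)$ over $\mathcal A_0$ generate a projective ideal if and only if the pair $([a(\mathrm i+\tau)],[a(2\mathrm i+\tau)])$ is tied.*

*Proof.* Put $c=(z^2+1)^2(z^2+4)$ and $\mathfrak c=c\,\mathbb R[z]$. Evaluation at $\mathrm i$ maps $\mathcal A_0$ onto $\mathbb C$ with kernel $\mathfrak c$, so $\mathfrak c$ is maximal. The localization of $\mathcal A_0$ at any other maximal ideal is a localization of $\mathbb R[z]$, hence a principal ideal domain. It therefore suffices to work at $\mathfrak c$.

We claim that

$$
(\mathcal A_0)_{\mathfrak c}=\{h\in\mathbb R(z)\mid h\text{ is regular at }\mathrm i,2\mathrm i,\ \ h'(\mathrm i)=0,\ \ h(\mathrm i)=h(2\mathrm i)\}.
\tag{5.1}
$$

The inclusion $\subset$ is clear. An element $h$ of the right-hand side has a denominator prime to $c$, hence also a denominator $b\equiv1\pmod c$. Then $b\in\mathcal A_0\setminus\mathfrak c$ and $bh\in\mathcal A_0$. This proves the claim.

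In a local ring, the ideal $(a_0,\dots,a_k)$ is principal if and only if some $a_j$ generates it. Here this means that all ratios $a_l/a_j$ belong to (5.1). That is the condition of being tied, written in the $j$th affine chart. ∎

### 5.2. The Map Associated with a Test

Fix a test over $\mathbb R$, and discard any list whose polynomials are all zero. The real matrices $[P;E]G$ with $G$ invertible are Zariski dense. Hence we can fix $G\in GL_m(\mathbb R)$ such that, for every list $F$, the vector $F(s[P;E]G)$ is not identically zero in the scalar $s$ and the entries of $P$. Write

$$
F(s[P;E]G)=s^{\nu}\bigl(g(P)+s\,h(s,P)\bigr),\qquad g\neq0,
\tag{5.2}
$$

where $\nu\geq0$ and the polynomial vectors $g,h$ depend on $F$.

Each list gives a rational map $\varphi_F=[g]$ from $X_{\mathbb C}$ to a projective space. Together they give a rational map $\varphi$ to a product $Y$ of projective spaces.

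**Proposition 5.5.** *If the test is valid over $\mathcal A_0$, then $\varphi$ extends to a closed embedding $X_{\mathbb C}\to Y$.*

Before proving this, we construct the plants that we need. Let $U\subset X_{\mathbb C}$ be the dense open set of matrices $P$ with $g(P)\ne0$ for every list. An *arc* is a formal curve $u$ in $X_{\mathbb C}$ whose generic point lies in $U$. It is given by a matrix $P_u$ over $\mathbb C((\tau))$, and it determines a formal curve $\varphi u$ in $Y$.

**Lemma 5.6.** *For any arcs $u,v$ there is a causal fraction $T$ over $\mathcal A_0$ such that*

(i) *its plant is stabilizable if and only if $(u,v)$ is tied;*

(ii) *$T$ passes the test if and only if $(\varphi u,\varphi v)$ is tied.*

*Proof.* The order of a vector over $\mathbb C((\tau))$ is the least order of its entries. The 1-jet of $[a]$ does not change when we add to $a$ a vector of order at least $\operatorname{ord}a+2$.

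Apply weak approximation at the places $z^2+1$, $z^2+4$ and $z$ of $\mathbb R(z)$. It gives a real rational matrix $P$, regular at $0$, whose expansions at $\mathrm i$ and $2\mathrm i$ agree with $P_u$ and $P_v$ to any prescribed order. We take this order so large that the curves defined by $P$ at these two points have the 1-jets of $u,v$, and their images under $\varphi$ have the 1-jets of $\varphi u,\varphi v$.

Let $b\in\mathbb R[z]$ be a common denominator of $P$ with $b(0)\ne0$. For $M\ge1$ put

$$
s=c^Mb,\qquad T=s[P;E]G .
$$

The entries of $T$ lie in $\mathfrak c\subset\mathcal A_0$, and $s(0)\neq0$. So $T$ is a causal fraction of $P$. Statement (i) follows from Theorem 3.1 and Lemma 5.4, because the Plücker map is a closed embedding.

For large $M$, the order of $s\,h(s,P)$ is at least $\operatorname{ord}g(P)+2$ at both points and for every list. By (5.2), $[F(T)]$ and $[g(P)]$ then have the same 1-jets there. Lemma 5.4 gives (ii). ∎

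*Proof of Proposition 5.5.* Let $\Gamma\subset X_{\mathbb C}\times Y$ be the closure of the graph of $\varphi|_U$. Every point of $\Gamma$ equals $(u(0),\varphi u(0))$ for some arc $u$. To see this, normalize an irreducible curve in $\Gamma$ that passes through the point and meets the graph. After replacing $\tau$ by $\tau^2$, we also have $u'(0)=0$ and $(\varphi u)'(0)=0$.

Apply Lemma 5.6 to two such arcs, through $(x,y)$ and $(x',y')$ in $\Gamma$. Since stabilizable plants pass,

$$
x=x'\ \Longrightarrow\ y=y'. \tag{5.3}
$$

Since passing plants are stabilizable,

$$
y=y'\ \Longrightarrow\ x=x'. \tag{5.4}
$$

By (5.3), the proper birational morphism $\Gamma\to X_{\mathbb C}$ is bijective. As $X_{\mathbb C}$ is normal, Zariski's main theorem shows that it is an isomorphism. So $\varphi$ is a morphism, and it is injective by (5.4).

Now let $\xi\ne0$ be a tangent vector at a point $x$. In a chart at $x$, choose $\eta$ with $x+\xi+\eta\in U$. Then $u(\tau)=x+\tau\xi+\tau^2\eta$ is an arc, and $(u,u)$ is not tied. By Lemma 5.6 and validity, $(\varphi u,\varphi u)$ is not tied. Hence $d\varphi_x(\xi)\neq0$.

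Thus $\varphi$ separates points and tangent vectors, and it is a closed embedding. ∎

### 5.3. Proof of Theorem 5.2

(i) By Proposition 5.5, every $\varphi_F$ is a morphism, and at least one is nonconstant. If two are nonconstant, the size is at least $2(d+1)\ge\sigma$ by (G1).

If exactly one is nonconstant, that one is a closed embedding into $\mathbb P^k$, where $k+1$ is the length of its list. By (G1), (G2) and Lemma 3.2, we have $k+1\ge\sigma$.

(ii) By the Binet–Cauchy formula, $\det(D+CN)$ is a linear form $\ell_C$ in the minors $t_I$. Up to sign, its coefficients are the minors of $C$ of all orders, including the empty minor $1$. These are linearly independent polynomials in $C$. Hence, for each point $\omega$ of Plücker space over $\overline K$, the polynomial $C\mapsto\ell_C(\omega)$ is nonzero.

Since $K$ is infinite, for any nonempty closed subset of Plücker space there is $C\in K^{m\times n}$ such that $\ell_C$ vanishes identically on none of its irreducible components. Start with $\Sigma_1$, for which $C_0=O$ is such a choice, and intersect with one such hyperplane at a time. The dimension drops at each step. By Lemma 3.2, the intersection is empty after at most $\sigma$ steps.

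By (G2), the chosen forms define a closed embedding. Lemma 4.3 completes the proof. ∎

### 5.4. Sufficient Conditions

For large $m$ and $n$, little is saved by asking only for a sufficient condition.

**Proposition 5.7.** *Consider a single list over $\mathbb R$ such that every causal fraction over $\mathcal A_0$ that passes it has a stabilizable plant. Then its length is at least $2mn-m-n+2$.*

*Proof.* Let the length be $k+1$. The list is not zero, because the plant with one entry $z$ and all other entries zero is not stabilizable, by Lemma 5.4 and Theorem 3.1. The proof of (5.4) used only the present hypothesis. So $\Gamma\to\mathbb P^k$ is injective, while $\Gamma\to X_{\mathbb C}$ is surjective.

Fix a hyperplane of $\mathbb C^{m+n}$ and a vector outside it. The subspaces containing the vector and the subspaces contained in the hyperplane form disjoint closed subsets of $X_{\mathbb C}$, of dimensions $(m-1)n$ and $m(n-1)$. Their preimages in $\Gamma$ map to disjoint closed subsets of $\mathbb P^k$ of at least these dimensions. Therefore $k>(m-1)n+m(n-1)$. ∎

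## 6. Tests over Arbitrary Commutative Rings

Theorem 5.2(ii) does not cover rings such as Anantharam's $\mathbb Z[\sqrt{-5}]$. The second main result removes the ground field.

**Theorem 6.1.** *There is a list of $2mn+3$ integer forms of a common degree that is valid over every commutative ring $\mathcal A$ as in Subsection 2.2. Hence, for $r\ge3$, the least size of an integer test valid over all these rings is $2mn+2$ or $2mn+3$.*

We first work modulo each prime and then lift to the integers. Throughout this section, $k=2d+2$.

### 6.1. Embeddings modulo All Primes

**Lemma 6.2.** *There is a degree $e$ such that, for every prime $p$, some forms $f_0,\dots,f_k$ of degree $e$ over $\mathbb F_p$ define a closed embedding of $X_{\mathbb F_p}$.*

*Proof.* Let $e$ be large in terms of $m$ and $n$ only, and put $\rho=\lfloor\sqrt e\rfloor$. Choose $f=(f_0,\dots,f_k)$ uniformly at random.

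For $x\in X(\overline{\mathbb F}_p)$, put $\deg x=[\mathbb F_p(x):\mathbb F_p]$ and $q_x=p^{\deg x}$. Call $x$ *small* if $\deg x\le2\rho$. The formula for Gaussian binomial coefficients gives $|X(\mathbb F_q)|\le4q^d$. So at most $8q^d$ points have $q_x\le q$.

We evaluate forms at $x$ in the chart of its first nonzero Plücker coordinate. The values and gradients of the $f_j$ make up a $(k+1)\times(d+1)$ matrix $J_x$ over $\mathbb F_p(x)$.

By Lemma 2.1 of [15], forms of degree $e$ restrict surjectively to any finite subscheme whose coordinate ring has dimension at most $e+1$. The first-order neighborhood of a small point contributes at most $2\rho(d+1)$ to this dimension. Hence, for large $e$, the matrices $J_x$ at any $8\cdot256^d+2$ or fewer pairwise nonconjugate small points are independent and uniform.

*Step 1: small points.* Call $x$ *faulty* if $\operatorname{rank}J_x\le d$, or if $f(x)$ is a multiple of a nonzero vector $f(y)$ with $y\ne x$ and $\deg y\le\deg x$.

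We first prescribe $J_x$ at the points with $q_x\le256$. For each power $q\le256$ of $p$, fix $\theta$ with $\mathbb F_q=\mathbb F_p(\theta)$, and fix one representative $x$ of each conjugacy class with $q_x=q$. Prescribe

$$
f(x)=(1,\theta,w_x)
$$

with distinct $w_x\in\mathbb F_q^{k-1}$. This is possible because $q^{k-1}\ge4q^d$. Complete each $f(x)$ to a matrix $J_x$ of rank $d+1$.

Let $\Omega$ be the event that $f$ has these prescribed jets. On $\Omega$, no point with $q_x\le256$ is faulty. Moreover $\Pr(\Omega)\ge\varepsilon$ for a constant $\varepsilon>0$ depending only on $m$ and $n$.

Condition on $\Omega$, and let $x$ be small with $q=q_x>256$. It can be faulty in three ways.

- The matrix $J_x$ has a nonzero kernel. The probability is at most $|\mathbb P^d(\mathbb F_q)|\,q^{-k-1}\le2q^{-d-3}$.
- The point $y$ in the definition is not conjugate to $x$. Given $f(y)\ne0$, at most $q$ vectors over $\mathbb F_q$ are multiples of it. Summing over $y$, the probability is at most $8q^dq^{-k}=8q^{-d-2}$.
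- The point $y$ is conjugate to $x$. Then $f(x)\neq0$, and $[f(x)]$ is rational over a proper subfield of $\mathbb F_q$. At most $4q^{k/2}$ points of $\mathbb P^k$ have this property. So the probability is at most $4q^{k/2}q^{-k}=4q^{-d-1}$.

The total is at most $14q^{-d-1}$. Summing over $x$, the conditional probability that some small point is faulty is at most

$$
\sum_{q=p^b>256}\frac{56}{q}\le\frac{112}{256}<\frac12 .
$$

Thus, with probability at least $\varepsilon/2$, no small point is faulty. In that case no functional (3.1) supported at small points annihilates all the $f_j$.

*Step 2: the remaining functionals.* Call the other points of $\Sigma_e(\overline{\mathbb F}_p)$ *large*. We claim that a fixed large $\omega$ annihilates a random form with probability at most $2^{-\rho}$.

Let $x$ be a point in the support of $\omega$ that is not small. There is a linear form $\lambda=\alpha x_I+\beta x_J$ over $\overline{\mathbb F}_p$ such that

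$$
\omega(\lambda g)=\kappa\,g(x),\qquad\kappa\neq0,
\tag{6.1}
$$

for all forms $g$ of degree $e-1$. Indeed:

- If $\omega$ is a multiple of evaluation at $x$, take $\lambda(x)\ne0$.
- If $\omega$ involves a second point $y$, take $\lambda(y)=0\ne\lambda(x)$.
- If $\omega$ involves a tangent vector, take $\lambda(x)=0\neq\partial\lambda(x)$.

Two coordinates suffice in the last two cases, since two independent vectors have a nonzero $2\times2$ minor.

Let $V$ be the $\mathbb F_p$-space of values of $\omega$ on forms of degree $e$ over $\mathbb F_p$. Let $V'$ be the space of values $g(x)$ for forms $g$ of degree $e-1$ over $\mathbb F_p$. The spaces of values at $x$ grow strictly with the degree until they fill $\mathbb F_p(x)$. So

$$
\dim V'\ge\min(e,\deg x)>2\rho .
$$

By (6.1), $\kappa V'\subset\alpha V+\beta V$, whence $\dim V>\rho$. The probability in question is $p^{-\dim V}$, which proves the claim.

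*Step 3: cutting the secant variety.* The cone over $\Sigma_e$ is the closure of the image of affine $(2d+2)$-space under the map that sends $(a,b,x,y)$ to the first functional in (3.1), with $x,y$ in one chart. The coordinates of this map have degree at most $me+1$. By Bézout's inequality,

$$
\deg\Sigma_e\le\delta:=(me+1)^{2d+2}.
$$

Let $W_j$ be the set of points of $\Sigma_e$ that annihilate $f_0,\dots,f_{j-1}$. It is a linear section, so it has at most $\delta$ irreducible components. Condition on $f_0,\dots,f_{j-1}$. By Step 2, the probability that $f_j$ vanishes identically on some component containing a large point is at most $\delta2^{-\rho}$.

Suppose that this happens for no $j\le2d+1$. By induction, every component of $W_j$ containing a large point then has dimension at most $2d+1-j$. So $W_{2d+2}$ contains no large point.

Together with Step 1 and (G2), this shows that $f$ defines a closed embedding with probability at least

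$$
\varepsilon/2-(2d+2)(me+1)^{2d+2}\,2^{-\lfloor\sqrt e\rfloor}.
$$

This bound does not depend on $p$, and it is positive for large $e$. ∎

### 6.2. Proof of Theorem 6.1

Fix $e$ as in Lemma 6.2. The tuples of $k+1$ forms of degree $e$ are the points of an affine space $\mathbb A^M_{\mathbb Z}$. Let $B$ be the set of points at which the tuple fails to define a closed embedding of the corresponding fiber of $X$.

Having no base point is an open condition, because $X$ is proper. Also, a morphism of proper schemes over a Noetherian base that is a closed embedding on one fiber is so over a neighborhood [8, 4.6.7]. Thus $B$ is closed. By (G2),

$$
\dim B_{\mathbb Q}\le(2d+1)+M-(k+1)=M-2 .
$$

By Lemma 6.2, for every prime $p$ there is a point $a_p\in\mathbb F_p^M$ outside $B$.

We now use the usual argument for strong approximation off a set of codimension two. Choose $a\in\mathbb Z^M$ outside $B_{\mathbb Q}$. The set $\Pi$ of primes with $a\bmod p\in B$ is finite. The vectors $v$ for which the line $a+\tau v$ meets $B$ over $\overline{\mathbb Q}$ lie in a variety of dimension at most $M-1$. Congruence classes are Zariski dense, so we can choose $v\in\mathbb Z^M$ outside that variety with

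$$
v\equiv a_p-a\pmod p\qquad(p\in\Pi).
$$

The line $a+\tau v$ then meets $B$ only over a finite set $\Pi'$ of primes. Choose an integer $\tau$ congruent to $1$ modulo the primes in $\Pi$, and to $0$ modulo those in $\Pi'\setminus\Pi$.

The tuple $a+\tau v$ lies outside $B$ over $\mathbb Q$ and modulo every prime. It therefore defines a closed embedding $X\to\mathbb P^{k}_{\mathbb Z}$. By Lemma 4.3 it is a valid list, of length $k+1=2mn+3$.

The last assertion of the theorem follows from Theorem 5.2(i), because an integer test is also a real test. ∎

## 7. Tests over Unique Factorization Domains

We finally return to the class of rings in which reduced minors were first defined. For $0\le j\le d$, put

$$
t^{(j)}=\sum_{I:\ \sum_{a\in I}a\,=\,j+m(m+1)/2}t_I .
$$

**Theorem 7.1.**

(i) *The list $t^{(0)},\dots,t^{(mn)}$ is valid over every integrally closed domain, in particular over every unique factorization domain.*

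(ii) *Every test over $\mathbb R$ that is valid over all unique factorization domains containing $\mathbb R$ has a list of length at least $mn+1$.*

*Proof.* (i) This is the standard argument on reductions of ideals. For a matrix of rank $m$ over a field, the greedy choice of independent rows gives the unique set $I$ of least sum with $t_I\ne0$. So the forms $t^{(j)}$ have no common zero on $X$ over any field.

Consequently, in the homogeneous coordinate ring of $X$ over $\mathbb Z$, their ideal contains all forms of some degree $l+1$. If $\mathfrak f$ is the ideal of their values at $T$, then

$$
\mathfrak f\,\mathfrak t^{\,l}=\mathfrak t^{\,l+1}.
$$

In particular $\mathfrak f\ne0$. If $\mathfrak t$ is invertible, cancellation gives $\mathfrak f=\mathfrak t$. If $\mathfrak f$ is invertible, each element of $\mathfrak f^{-1}\mathfrak t$ maps the nonzero finitely generated ideal $\mathfrak t^{\,l}$ into itself. Such an element is integral over $\mathcal A$, so it lies in $\mathcal A$, and again $\mathfrak f=\mathfrak t$. Theorem 3.1 now gives (i).

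(ii) We use the notation of (5.2). Let $R$ be the local ring of a complex affine space at a point. Let $P$ be a matrix over its fraction field whose entries are algebraically independent over $\mathbb C$. Let $\mathcal A$ be the localization of $R[\zeta]$ at the ideal generated by $\zeta$ and the maximal ideal of $R$. This is a local unique factorization domain, and we take $\mathcal Z=(0)$.

For each list, write $g(P)=\beta\tilde g$, where $\beta$ is in the fraction field and the entries of $\tilde g$ lie in $R$ and have greatest common divisor $1$. Choose a nonzero $b\in R$ so divisible that $bP$ is over $R$ and every vector $\tilde h=\beta^{-1}b\,h(b\zeta,P)$ is over $R[\zeta]$. Then $T=b\zeta[P;E]G$ is a causal fraction, and

$$
F(T)=(b\zeta)^\nu\beta\,(\tilde g+\zeta\tilde h).
$$

Setting $\zeta=0$ shows that the entries of $\tilde g+\zeta\tilde h$ have no nonunit common factor. Their ideal is therefore projective, that is, principal, exactly when one of them is a unit. Hence

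$$
T\text{ passes}\iff\text{every }\tilde g\text{ has a unit entry}.
\tag{7.1}
$$

First let $R$ be the local ring of $X_{\mathbb C}$ at an arbitrary closed point $x$, and let $P$ be the matrix of the generic point of $X_{\mathbb C}$. The minors of $T$ are proportional to the Plücker coordinates in a chart at $x$, one of which is $1$. So $\mathfrak t$ is principal and $T$ passes. By (7.1), every $\varphi_F$ is regular at $x$. Thus every $\varphi_F$ is a morphism.

Next let $R$ be the local ring at the origin in variables $y_0$ and $y_{ab}$, and let $P=(y_{ab}/y_0)$. The minors of $T$ are proportional to homogeneous polynomials of degree $r$. These include $y_0^r$ and an $r\times r$ minor of $(y_{ab})$, so they have no nonunit common factor, and none of them is a unit. Hence $\mathfrak t$ is not projective and $T$ does not pass.

If all $\varphi_F$ were constant, each $\tilde g$ could be chosen to be a nonzero constant vector, and $T$ would pass by (7.1). So some $\varphi_F$ is a nonconstant morphism. By (G1), its list has length at least $d+1$. ∎

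## 8. Concluding Remarks

We have determined the least size of a projectivity test for the stabilizability of causal plants. It is $\sigma(m,n)$ over real algebras (Theorem 5.2) and $mn+1$ over unique factorization domains containing $\mathbb R$ (Theorem 7.1). For $m,n\ge3$, giving up unique factorization therefore exactly doubles the size.

For $m,n\ge3$ and all commutative rings, Theorem 6.1 leaves the two possibilities $2mn+2$ and $2mn+3$, and we have not decided between them. Our lower bounds concern tests in the sense of Definition 4.1. They do not restrict criteria stated with modules of higher rank, or with coefficients taken from a particular ring $\mathcal A$.

## References

[1] V. Anantharam, On stabilization and the existence of coprime factorizations, *IEEE Trans. Automat. Control* 30 (1985).

[2] N. Bourbaki, *Commutative Algebra, Chapters 1–7*, Springer, 1989.

[3] J. Bruce and D. Erman, A probabilistic approach to systems of parameters and Noether normalization, *Algebra Number Theory* 13 (2019).

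[4] W. Bruns and R. Schwänzl, The number of equations defining a determinantal variety, *Bull. London Math. Soc.* 22 (1990).

[5] W. Bruns and U. Vetter, *Determinantal Rings*, Lecture Notes in Math. 1327, Springer, 1988.

[6] M. V. Catalisano, A. V. Geramita and A. Gimigliano, Secant varieties of Grassmann varieties, *Proc. Amer. Math. Soc.* 133 (2005); arXiv:math/0208166.

[7] P. Görlach, Injection dimensions of projective varieties, arXiv:1905.11306.

[8] A. Grothendieck, Éléments de géométrie algébrique III, première partie, *Publ. Math. IHÉS* 11 (1961).

[9] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[10] R. Hartshorne, *Algebraic Geometry*, Springer, 1977.

[11] Z. Lin, Feedback stabilizability of MIMO n-D linear systems, *Multidimens. Systems Signal Process.* 9 (1998).

[12] K. Mori, Elementary factors and reduced minors for linear systems over commutative rings, arXiv:math/0003064.

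[13] K. Mori and K. Abe, Feedback stabilization over commutative rings: further study of the coordinate-free approach, *SIAM J. Control Optim.* 39 (2001); arXiv:math/9902124.

[14] N. H. Nguyen, *Whitney Theorems and Lefschetz Pencils over Finite Fields*, Ph.D. thesis, University of California, Berkeley, 2005.

[15] B. Poonen, Bertini theorems over finite fields, *Ann. of Math.* 160 (2004), 1099–1127.

[16] A. Quadrat, A lattice approach to analysis and synthesis problems, *Math. Control Signals Systems* 18 (2006).

[17] V. R. Sule, Feedback stabilization over commutative rings: the matrix case, *SIAM J. Control Optim.* 32 (1994).

[18] F. L. Zak, *Tangents and Secants of Algebraic Varieties*, Amer. Math. Soc., 1993.
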